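# Sharp Moment Conditions for Shape Constrained Density Estimation via Rényi Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Mizera estimate an $(\alpha-1)$-concave density on $\mathbb R^d$ by a convex program built on the Rényi entropy of order $\alpha$, and show that the method is Fisher consistent for all $\alpha$. We prove strong consistency for every $\alpha<1$ and every $d$, under one explicit moment condition on the $(\alpha-1)$-concave target. The condition is void for $\alpha<0$, is a logarithmic moment for $\alpha=0$, and never exceeds a first moment. It is necessary for $d=1$. In every dimension it is either automatic or cannot be replaced by a moment of smaller order.

Under misspecification the answer is different. For $d\ge2$ and $0<\alpha<d/(d+1)$, a moment of order greater than $d(1-\alpha)/\alpha$ guarantees convergence for every full-dimensional distribution, and no smaller order does. For $d\ge2$ and $\alpha\le0$, no moment of fixed order suffices.

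## 1. Introduction

Since Grenander (1956), shape constraints have offered a way to estimate densities without choosing a bandwidth. Log-concavity is now the most familiar of them, but it excludes algebraic tails and unbounded peaks. Koenker and Mizera (2010, 2018) accommodate both by pairing weaker forms of concavity with Rényi entropies. Fix $\alpha<1$ and put
$$r=\frac1{1-\alpha},\qquad \psi(y)=\frac{y^{1-r}}{r-1}\quad(r\ne1),\qquad \psi(y)=-\log y\quad(r=1).$$
The model $\mathcal F_\alpha$ consists of the $(\alpha-1)$-concave densities. These equal $g_0^{-r}$ on an open convex set $K\subset\mathbb R^d$, with $g_0:K\to[0,\infty)$ convex, and vanish elsewhere. For a finitely supported probability measure $Q$ whose convex hull $H$ has interior points, the primal problem is
$$(P)\qquad \min\Big\{\int g\,dQ+\int_H\psi(g)\,dx\ \Big|\ g:H\to[0,\infty)\text{ convex and continuous}\Big\}.$$
Its solution $\hat g$, set to $+\infty$ outside $H$, yields $\hat f=\hat g^{-r}$. We write $\hat g_n,\hat f_n$ for the solutions associated with a sequence $Q_n$, usually the empirical measures of an i.i.d. sample $X_1,X_2,\dots$.

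Koenker and Mizera (2018, Proposition 6) establish Fisher consistency for all $\alpha$: the true density minimizes a suitably centered population version of $(P)$. They ask how far the large sample theory extends to $\alpha<0$. That theory is due to Han and Wellner (2016), whose Corollaries 2.7 and 2.8 give almost sure convergence in two situations:

- $\alpha>d/(d+1)$, for any full-dimensional sampling distribution with a first moment;
- $\alpha>1-1/d$, for a density that belongs to $\mathcal F_\alpha\cap\mathcal F_{\alpha'}$ with some $\alpha'>d/(d+1)$.

Their Section 5.1 raises the question of general distributions for $\alpha<d/(d+1)$. These results cover no $\alpha\le0$, and for $d\ge2$ they do not cover the Hellinger choice $\alpha=1/2$. Other estimators for these classes are treated by Seregin and Wellner (2010), Doss and Wellner (2016), and Baraud, Halconruy, and Maillard (2022).

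We show that consistency on the model is governed by a function that does not depend on the dimension:
$$w(t)=\begin{cases}1&\text{for }\alpha<0\quad(r<1),\\ \log(e+t)&\text{for }\alpha=0\quad(r=1),\\ (1+t)^{\alpha/(1-\alpha)}&\text{for }0<\alpha<1/2\quad(1<r<2),\\ (e+t)/\log(e+t)&\text{for }\alpha=1/2\quad(r=2),\\ 1+t&\text{for }1/2<\alpha<1\quad(r>2).\end{cases}$$
Our main result, Proposition 3, asserts that $\hat f_n\to f_0$ in $L_1$ almost surely whenever $f_0\in\mathcal F_\alpha$ and $\int w(|x|)f_0\,dx<\infty$. Proposition 4 shows that the condition is sharp. Propositions 5 and 6 identify the critical moment exponent under misspecification for $d\ge2$. In particular, the first result of Han and Wellner fails for every $\alpha<d/(d+1)$ when $d\ge2$. All proofs are in the Appendix.

## 2. The Primal Problem and Its Barycenters

We set $\psi(0)=\psi(0+)$, because for small $\alpha$ the solution may touch zero. For example, take $d=1$, $r<1$ and $Q=(1-\epsilon)\delta_0+\epsilon\delta_1$ with $\epsilon<(1-r)/(2-r)$. Differentiating in $g(0)$ and $g(1)$ shows that $\hat f(x)=(2-r)\epsilon x^{-r}$ on $[0,1]$, which has integral less than one. The duality of Koenker and Mizera must therefore be read as allowing atoms on $\{\hat g=0\}$. We derive the optimality conditions directly, in a form that includes them.

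**Proposition 1.** *Problem $(P)$ has a unique solution. There are random points $V_0,\dots,V_d$, random weights $\Lambda_j\ge0$ summing to one, and a random affine function $L$ with the following properties, where $\kappa=\sum_j\Lambda_j\delta_{V_j}$ and $Y=\sum_j\Lambda_jV_j$.*

1. *$E\kappa=Q$.*
2. *$L\le\hat g$, with equality on the convex hull of the $V_j$.*
3. *The law of $Y$ is $\hat f\,dx$ plus a nonnegative measure carried by $\{\hat g=0\}$.*
4. *Given $V$, either all $\Lambda_j=1/(d+1)$, or $\Lambda$ has density proportional to $(\sum_j\lambda_j\hat g(V_j))^{-r}$ on the standard simplex.*

The construction mixes triangulations, as in the description of the log-concave estimator by Cule, Samworth, and Stewart (2010) and Robeva, Sturmfels, and Uhler (2019, Theorem 3.7). It implies
$$\int\hat f\,dx\le1,\qquad \int\hat g\,dQ=E\hat g(Y)=\int_H\hat g^{1-r}dx.\tag{1}$$
Property 4 limits the influence of remote observations on $Y$, and this is where $w$ arises.

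**Proposition 2.** *Let $R_M=\int_{|x|>M}|x|\,d\kappa$. There is $C=C(r,d)$ such that for all $M,t>0$,*
$$P(R_M>t)\le C\int_{|x|>M}w(|x|/t)\,dQ.\tag{2}$$

## 3. Consistency on the Model

The usual route from Fisher consistency to consistency compares values of the objective function. It needs $\int_K f_0^\alpha\,dx$ to be finite, or $\int_K\log f_0\,dx$ when $\alpha=0$. For $\alpha\le0$ this excludes every density of unbounded support, the Gaussian among them. The next result makes no such assumption.

**Proposition 3.** *Let $\alpha<1$, $d\ge1$, and $f_0\in\mathcal F_\alpha$ with $\int w(|x|)f_0\,dx<\infty$. For an i.i.d. sample from $f_0$, almost surely,*
$$\int|\hat f_n-f_0|\,dx\to0,\qquad \hat g_n\to g_0\ \text{ locally uniformly on }K.$$
*The same conclusions hold for any finitely supported probability measures $Q_n$ that converge weakly to $f_0\,dx$ and satisfy*
$$\varepsilon(M):=\sup_n\int_{|x|>M}w(|x|)\,dQ_n\to0\qquad(M\to\infty).\tag{3}$$

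In particular, the atoms of Section 2 vanish asymptotically. The proof passes to the limit in Proposition 1 and applies Jensen's inequality conditionally on the tangent plane $L$, which confines the comparison to sets where all integrals are finite. This localization is akin to the sweeping conditions of Rochet and Choné (1998) and the decomposition of martingale transports by De March and Touzi (2019).

We say that *strong consistency fails* at $f_0$ if $\limsup_n\int|\hat f_n-f_0|\,dx>0$ almost surely.

**Proposition 4.** *(a) Let $f_0\in\mathcal F_\alpha$ and $\int w(|x|)f_0\,dx=\infty$. Strong consistency fails at $f_0$ in each of the following cases:*

- *(i) $0\le\alpha\le1/2$ and $K$ lies within a bounded distance of a line;*
- *(ii) $\alpha>0$ and $f_0(x)\ge c(1+|x|)^{-r}$ on $K$ for some $c>0$.*

*(b) Let $d\ge1$ and $0\le\alpha\le d/(d+1)$. For every continuous $v\ge0$ with $v(t)=o(w(t))$ as $t\to\infty$, strong consistency fails at some $f_0\in\mathcal F_\alpha$ with $\int v(|x|)f_0\,dx<\infty$.*

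The sets $\{g_0<A\}$ are open, convex and of finite volume, hence bounded, so $g_0$ grows at least linearly. The moment condition is thus automatic for $r>d+1$, that is, for $\alpha>d/(d+1)$. Two consequences follow for $\alpha<1$.

- For $d=1$, the estimator is strongly consistent at $f_0\in\mathcal F_\alpha$ *if and only if* $\int w(|x|)f_0\,dx<\infty$.
- For any $d$, it is strongly consistent at every member of $\mathcal F_\alpha$ *if and only if* $\alpha<0$ or $\alpha>d/(d+1)$.

## 4. Prospects off the Model

Now let the sample come from any $Q$ not carried by a hyperplane, and let $K$ be the interior of the convex hull of its support. Put
$$p_*=\frac{d(1-\alpha)}{\alpha}=\frac d{r-1}\quad\text{for }\alpha>0,\qquad p_*=\infty\quad\text{for }\alpha\le0.$$
Above $p_*$, the argument of Dümbgen, Samworth, and Schuhmacher (2011) and Han and Wellner (2016) can be adapted.

**Proposition 5.** *Let $0<\alpha<1$, and let $\int|x|^p\,dQ<\infty$ for some $p\ge1$ with $p>p_*$. Then $\int g\,dQ+\int_K\psi(g)\,dx$ has a minimizer $g_Q$ among closed convex functions $g:\mathbb R^d\to[0,\infty]$. It is unique on $K$, and almost surely $\hat g_n\to g_Q$ locally uniformly on $K$.*

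Below $p_*$ the estimator need not converge at all.

**Proposition 6.** *Let $d\ge2$, $\alpha<d/(d+1)$ and $0<p<p_*$. There is a discrete $Q$ with $K=\mathbb R^d$ and $\int|x|^p\,dQ<\infty$ for which $\hat f_n$ has no limit in probability in $L_1$, and $\hat g_n$ has no locally uniform limit in probability.*

The example rests on a convex function $G$ whose cells of linearity interlock like a brick wall. Only functions of the form $aG+\ell$, with $\ell$ affine, are affine on all the cells. Robeva, Sturmfels, and Uhler (2019, Theorem 1.2) show, for the log-concave estimator, that a given finite regular subdivision persists under small changes of suitable weights. We establish such stability for our subdivision uniformly in its size. The few outermost observations then move the coefficient $a$ by a fixed amount, and with it the estimate at the center of the data.

## 5. Some Examples

**5.1. Student densities.** The $t_\nu$ density on $\mathbb R^d$ belongs to $\mathcal F_\alpha$ when $r\le\nu+d$. For $\alpha\le0$ the estimator is strongly consistent for all $\nu>0$ and all $d$. On the line, within the model, strong consistency fails exactly when $r=\nu+1\le2$. For Cauchy data it thus fails at $\alpha=1/2$ and holds for every $\alpha<1/2$.

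**5.2. The Burg entropy.** The density proportional to $1/(x\log^c x)$ on $(e,\infty)$ belongs to $\mathcal F_0$ for $c>1$. The estimator with $\alpha=0$ is strongly consistent exactly when $c>2$.

**5.3. Poles.** For $\alpha<0$ and $k>d/r$, the density proportional to $(|x|+|x|^k)^{-r}$ is unbounded, and its tail index $kr-d$ can be arbitrarily small. It is nevertheless estimated consistently.

## 6. Conclusion

On the model, consistency extends to all $\alpha<0$, in all dimensions, without further assumptions. For $0\le\alpha<1$ the sharp moment requirement is given by $w$. Off the model, for $d\ge2$, the requirement becomes more severe as $\alpha$ decreases to zero. We have not settled the endpoint $p=p_*$ or the exact condition under misspecification for $d=1$, and we make no claims about rates or limit distributions.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that may change from line to line.

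**Proof of Proposition 1.** Write $Q=\sum_i\omega_i\delta_{x_i}$ with $\omega_i>0$. For a vector $y\ge0$, let $g_y$ be the largest convex function on $H$ with $g_y(x_i)\le y_i$, and put
$$F(y)=\langle\omega,y\rangle+\int_H\psi(g_y)\,dx.$$
Since $\|g_y-g_{y'}\|_\infty\le\|y-y'\|_\infty$, Fatou's lemma makes $F$ lower semicontinuous. It is coercive because $\psi(g_y)\ge\psi(\max_i y_i)$ and $\psi(t)/t\to0$. Let $y$ minimize $F$. Replacing a feasible $g$ by the function $g_{y'}$ with $y'_i=g(x_i)$ cannot increase the objective. Hence $\hat g=g_y$ solves $(P)$ and $\hat g(x_i)=y_i$. Uniqueness follows from the strict convexity of $\psi$.

Let $\mathcal T$ be the finite set of triangulations of $H$, with vertices among the $x_i$, on whose simplices $\hat g$ is affine. Write $I_Tz$ for the linear interpolant of a vector $z$ on a triangulation $T$.

Suppose $z_i\ge0$ whenever $y_i=0$. Each $g_{y+tz}$ interpolates $y+tz$ on some triangulation, and one triangulation $T$ serves along a sequence $t\downarrow0$. Letting $t\downarrow0$ shows that $T\in\mathcal T$, and that $g_{y+tz}=\hat g+tI_Tz$ along the sequence. For small $t$ this function is at least $\hat g/2$, so its composition with $\psi$ is integrable. Monotone convergence of difference quotients in $F(y+tz)\ge F(y)$ gives
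$$\langle\omega,z\rangle\ge\int_H\hat f\,I_Tz\,dx.$$
Taking $z\equiv1$ yields $\int\hat f\le1$. We may therefore define vectors $a^T$, $T\in\mathcal T$, by $\langle a^T,z\rangle=\int\hat f\,I_Tz$. By the separation theorem, the inequality just proved implies
$$\omega=\sum_{T\in\mathcal T}\pi_Ta^T+\sigma,$$
where $\pi$ is a probability vector and $\sigma\ge0$ is supported on $\{i:y_i=0\}$. The total mass of $\sigma$ is $1-\int\hat f$.

With probability $\int\hat f$, draw $T$ from $\pi$ and, independently, $Y$ from the normalized $\hat f$. Let $V$ list the vertices of the simplex of $T$ containing $Y$, let $\Lambda$ be the barycentric coordinates of $Y$, and let $L$ agree with $\hat g$ on that simplex. With probability $\sigma_i$, take all $V_j=x_i$, all $\Lambda_j=1/(d+1)$, and $L=0$. Properties 1–4 hold by construction. □

**Proof of Proposition 2.** We claim that, conditionally on $V$,
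$$P(\Lambda_j>1/u)\le Cw(u)\,E\Lambda_j\qquad(u>0).\tag{4}$$
This is immediate if $u\le2$ or if $\Lambda_j=1/(d+1)$. Otherwise $\Lambda_j$ has density $t^{-r}(1-t)^{d-1}k(t)$. Here $k(t)$ is proportional to the average of
$$\Big(L(V_j)+\frac{1-t}{t}L(z)\Big)^{-r}$$
over $z$ in the face opposite $V_j$. As $L\ge0$ on the simplex, $k$ is nondecreasing. Reweighting by a nondecreasing function cannot lower a mean, so
$$\frac{P(\Lambda_j>1/u)}{E\Lambda_j}\le\frac{\int_{1/u}^1t^{-r}(1-t)^{d-1}dt}{\int_{1/u}^1t^{1-r}(1-t)^{d-1}dt}\le C\,\frac{\int_{1/u}^1t^{-r}dt}{\int_{1/u}^{3/4}t^{1-r}dt}\le Cw(u).$$
This proves (4). If $R_M>t$, then $|V_j|>M$ and $\Lambda_j>t/((d+1)|V_j|)$ for some $j$. Apply (4), sum over $j$, and use $E\kappa=Q$ together with $w(bu)\le bw(u)$ for $b\ge1$. □

The following lemma serves both convergence proofs.

**Lemma 1.** *Let finitely supported probability measures $Q_n$ satisfy (3) and converge weakly to a measure $Q$ not carried by a hyperplane. Let $K$ be the interior of the convex hull of the support of $Q$. Every subsequence of $\hat g_n$ has a further subsequence converging locally uniformly on $K$ to a finite convex function.*

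*Proof.* Let $\kappa_n,L_n,Y_n$ be given by Proposition 1, and draw $\xi_n$ from $\kappa_n$. Then $\xi_n$ has law $Q_n$, and the conditional mean of $\hat g_n(\xi_n)$ is $\hat g_n(Y_n)$. Since $|Y_n|\le M+R_M$, the $Y_n$ are tight by (2) and (3). Markov's inequality and property 3 give, for $A,R>0$,
$$Q_n(\hat g_n>A^2)\le A^{-1}+P(\hat g_n(Y_n)>A)\le A^{-1}+P(|Y_n|>R)+CR^dA^{-r}.$$
Thus $\sup_nQ_n(\hat g_n>A)\to0$ as $A\to\infty$.

Suppose $\hat g_n(x)\to\infty$ along a subsequence, for some $x\in K$. By separation, there are $A_n\to\infty$ and half-spaces with $x$ on their boundary on which $\hat g_n>A_n$. Their $Q_n$-measures tend to zero. Passing to a limit of the normals gives an open half-space with $x$ on its boundary and $Q$-measure zero, which is impossible. So $\limsup_n\hat g_n(x)<\infty$ on $K$. The compactness theorem for pointwise bounded convex functions (Rockafellar, 1970, Theorem 10.9), applied on an exhaustion of $K$, completes the proof. □

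**Proof of Proposition 3.** Empirical measures almost surely converge weakly and satisfy (3), so we treat deterministic $Q_n$. By Lemma 1 we may assume that $\hat g_n\to g$ locally uniformly on $K$. It suffices to show $g=g_0$, since $L_1$ convergence then follows from
$$\int|\hat f_n-f_0|\le2\int(f_0-\hat f_n)_+\to0.$$
Put $f=g^{-r}$ on $K$. By Fatou's lemma $\int_Kf\le1$, so $g>0$ almost everywhere.

*Step 1: the limiting coupling.* By (2) and (3), $\sup_nP(R_M>t)\to0$ as $M\to\infty$, for each $t>0$. For any sequence $M_k$, the probability measures $\kappa$ with $\int_{|x|>M_k}|x|\,d\kappa\le1/k$ for all $k$ form a relatively compact set in the Wasserstein space $W_1$. Hence the $\kappa_n$ are tight in that space.

The $L_n$ are tight as well. Indeed, $L_n$ supports $\hat g_n$ at $\xi_n$. With high probability $\xi_n$ lies in a fixed compact subset of $K$, near which the $\hat g_n$ are eventually uniformly bounded and Lipschitz.

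Passing to a subsequence and using Skorokhod's representation, let $(\kappa_n,L_n,\xi_n)\to(\kappa,L,\xi)$ almost surely. Then $\xi$ has density $f_0$. Testing against bounded continuous functions shows that its conditional law given $(\kappa,L)$ is $\kappa$. So $\kappa(K)=1$, and the mean $Y=\lim Y_n$ of $\kappa$ lies in $K$. Local uniform convergence gives
$$L\le g\text{ on }K,\qquad L(\xi)=g(\xi),\qquad L(Y)=g(Y).$$
With property 3, it also shows that the law of $Y$ has density $f$ on the open set $\{x\in K:g(x)>0\}$.

For $b>0$, let $\mathcal A$ be the set of affine functions $x\mapsto a+\langle v,x\rangle$ with $|a|+|v|\le b$. Let $D$ be the set of points of $K$ at which $g$ is differentiable with tangent in $\mathcal A$. Then $g(x)\le b(1+|x|)$ on $D$. Up to null events, $\{L\in\mathcal A\}=\{\xi\in D\}$, and on $\{g(Y)>0\}$ this event coincides with $\{Y\in D\}$.

*Step 2: $\int_D|x|f_0<\infty$.* For $r>2$ this is assumed. For $r\le2$ we show that $D$ is bounded. Otherwise choose $x_k\in D$ with $|x_k|\to\infty$ and $x_k/|x_k|\to u$. By convexity, $z+tu\in K$ and $g(z+tu)\le g(z)+bt$ for all $z\in K$ and $t\ge0$. Hence $f(x)\ge c(1+|x|)^{-r}$ on a half-infinite cylinder. For $r\le1$ this contradicts $\int_Kf\le1$. For $1<r\le2$ it gives
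$$P(|Y|>t)\ge ct^{1-r}\qquad(t\ge1).\tag{5}$$
If $1<r<2$, then (2) with $M=t$ gives $P(|Y_n|>2t)\le Ct^{1-r}\varepsilon(t)$, contradicting (5).

If $r=2$, use
$$\min(|Y_n|,T)\le\int_{|x|\le T^2}|x|\,d\kappa_n+\min(R_{T^2},T).$$
For any $M$, the first term has mean at most $M+\varepsilon(M)\log(e+T^2)$. For $|x|>T^2$ and $1\le t\le T$ we have $w(|x|/t)\le Cw(|x|)/t$. Integrating (2) over $t$ therefore bounds the mean of the second term by $1+C\varepsilon(T^2)\log T$. It follows that $E\min(|Y|,T)=o(\log T)$, again contradicting (5).

*Step 3: identification.* Step 2 and conditional Jensen's inequality give $E[|Y|;L\in\mathcal A]<\infty$, so $\int_D(1+|x|)f<\infty$. For a nonnegative Lipschitz convex $h$,
$$E[(h-L)(Y);L\in\mathcal A]\le E[(h-L)(\xi);L\in\mathcal A].$$
On $\{g(Y)=0\}$ the left integrand is nonnegative. Discarding that event, we obtain
$$\int_D(h-g)(f-f_0)\,dx\le0.$$
Take $h(x)=\inf_{z\in K}\{g_0(z)+k|x-z|\}$, which increases to $g_0$ on $K$ as $k\to\infty$. Where $f<f_0$ we have $g>g_0\ge h$, so the integrand is nonnegative. Elsewhere it is at least $-gf$, which is integrable on $D$. Fatou's lemma gives
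$$\int_D(g_0-g)(g^{-r}-g_0^{-r})\,dx\le0.$$
The integrand is positive where $g\ne g_0$, so $g=g_0$ almost everywhere on $D$. As $b\to\infty$ the sets $D$ cover almost all of $K$, and continuity gives $g=g_0$ on $K$. □

**Proof of Proposition 4.** (a) After a translation, $f_0\ge2a>0$ on a ball $B\subset K$ centered at the origin. Put $A=a^{-1/r}$ and suppose $\int|\hat f_n-f_0|<\delta$. The convex set $\{\hat g_n\le A\}$ omits from $B$ a set of volume at most $\delta/a$. For a small fixed $\delta$, it therefore contains $B/2$. The convex set $\{\hat g_n\le A+1\}$ contains $B/2$ and has volume at most $(A+1)^r$, so it lies in a fixed ball $\{|x|<R\}$, with $R>2$. Convexity now gives
$$\hat g_n(x)\ge|x|/R\qquad(|x|\ge R).$$

Let $x^*$ be an observation of largest norm $M$, and suppose $M\ge R$. We will show that
$$\phi(M)\le Cn\tag{6}$$
for a nondecreasing $\phi$ with $E\phi(|X_1|)=\infty$. By the second Borel–Cantelli lemma, $\phi(|X_n|)>Cn$ infinitely often. Hence $\int|\hat f_n-f_0|\ge\delta$ infinitely often, almost surely.

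Take first case (i) with $r=1$. By (1), $\hat g_n(x^*)\le n\operatorname{vol}(H)\le CnM$. The convex hull of $B/2$ and $x^*$ contains a cylinder of fixed radius and length $M/2$. On its cross-section at distance $u$ from the origin, $\hat g_n\le A+Cnu$. Thus
$$1\ge c\int_1^{M/2}\frac{du}{A+Cnu}\ge\frac cn\log(M/2),$$
which is (6) with $\phi=w$.

For $r>1$, use $\hat g_n^{1-r}\le1+\hat f_n$ on $\{|x|<R\}$. Then (1) gives
$$\frac Mn\le Cm(M),\qquad m(t)=1+\int_{K\cap\{|x|\le t\}}(1+|x|)^{1-r}dx.$$
In case (i), $m(t)\le Ct/w(t)$ for $t\ge2$, so (6) again holds with $\phi=w$.

In case (ii), $E|X_1|=\infty$ and $m(t)\le Cm_1(t)$, where $m_1(t)=1+E\min(|X_1|,t)$. So (6) holds with the nondecreasing function $\phi(t)=t/m_1(t)$. That $E\phi(|X_1|)=\infty$ is a familiar fact (compare Erickson, 1973). If it were finite, then $tP(|X_1|>t)=o(m_1(t))$, so $m_1\sim m_0$, where $m_0(t)=1+E[|X_1|;|X_1|\le t]$. But $m_0$ is continuous and unbounded, and then $E\phi(|X_1|)=\int dm_0/m_1=\infty$.

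(b) Let $\eta(t)=\sup_{u\ge t}(1+v(u))/w(u)$, which decreases to zero. Our examples have $0<x_1\le|x|\le C(1+x_1)$ on $K$. By (a), it suffices to find a function $g_0^{-r}$ of type (i) or (ii) against which $\eta(x_1)w(x_1)$ is integrable and $w(x_1)$ is not, and then to normalize it.

For $1\le r\le2$, take $K=(0,\infty)\times(0,1)^{d-1}$ and $g_0(x)=\chi(x_1)$. Here $\chi(0)=1$, and $\chi$ is piecewise linear with increasing positive slopes and knots $0=t_0<t_1<\cdots$. Given $t_j$ and the next slope, define $t_{j+1}$ by $\int_{t_j}^{t_{j+1}}w\chi^{-r}=1$. This is possible because $\int_1^\infty w(t)t^{-r}dt=\infty$. A sufficiently large slope makes $t_{j+1}>t_j+1$ and $\eta(t_{j+1})\le2^{-j}$, as required.

For $2<r\le d+1$, take $g_0(x)=x_1$ on $K=\{x_1>1,\ |(x_2,\dots,x_d)|<\rho(x_1)\}$. Let $\|\cdot\|$ and $\|\cdot\|_\eta$ be the $L_{d-1}$ norms on $(1,\infty)$ with weights $t^{1-r}$ and $\eta(t)t^{1-r}$. The norm $\|\min(\cdot,T)\|$ is finite and tends to infinity with $T$, and $\|\min(\cdot,T)\|_\eta=o(\|\min(\cdot,T)\|)$. So there are functions $\rho_j=a_j\min(\cdot,T_j)$ with $\|\rho_j\|=2^j$ and $\|\rho_j\|_\eta\le2^{-j}$. Their sum $\rho$ is finite and concave, satisfies $\rho(t)\le\rho(1)t$ for $t\ge1$, and has $\|\rho\|_\eta<\infty=\|\rho\|$. □

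**Proof of Proposition 5.** Denote the population objective by $\Phi$. Here $\psi\ge0$, and $\Phi((1+|x|)^p)<\infty$. Apply the strong law to each member of a minimizing sequence for $\Phi$. Almost surely, the optimal values of $(P)$ for $Q_n$ then have upper limit at most $\inf\Phi$. Also (3) holds almost surely, so Lemma 1 applies.

Let $g$ be a subsequential limit. Choose a dense sequence of differentiability points $z_i\in K$, with tangents $T_i$. The closed convex function $\bar g=\sup(0,T_1,T_2,\dots)$ equals $g$ on $K$. Supporting affine functions of $\hat g_n$ at $z_i$ converge to $T_i$, so for every $k$,
$$\liminf_n\int\hat g_n\,dQ_n\ge\int\max(0,T_1,\dots,T_k)\,dQ.$$
Let $k\to\infty$, and apply Fatou's lemma to the integral of $\psi(\hat g_n)$. This gives $\Phi(\bar g)\le\inf\Phi$. Every minimizer is finite on $K$, and by strict convexity all minimizers agree there. Hence the whole sequence converges. □

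**Proof of Proposition 6.** Choose $q$ so that $\gamma=qr-d$ satisfies
$$\max(1,p)<\gamma<q.\tag{7}$$
For $r\le1$ any large $q$ will do. For $1<r<d+1$, take $q$ slightly below $p_*$, noting that $\gamma\uparrow p_*>1$ as $q\uparrow p_*$. Constants below do not depend on $N$.

*Step 1: bricks.* Let $\varphi_1$ interpolate $t^q$ linearly between the nodes $2^k$ with $k\in\mathbb Z$ even. Let $\varphi_2=\dots=\varphi_d$ do the same with $k$ odd, and set $\varphi_j(0)=0$. Define
$$G(x)=\max\{1,\varphi_1(|x_1|),\dots,\varphi_d(|x_d|)\},\qquad B_k=\{G\le2^{qk}\}\quad(k\ge0).$$
Then $G$ is convex, $G\asymp(1+|x|)^q$, and $G(4x)=4^qG(x)$ outside the interior of $B_0$. The $B_k$ are boxes with $B_{k+2}=4B_k$. Let $Z_N$ be the set of corners of $B_0,\dots,B_N$, and $Z=\bigcup_NZ_N$. Let $U$ be the space of functions $aG+\ell$ with $a\in\mathbb R$ and $\ell$ affine.

A *wall* is a pair $(j,s)$ with $1\le j\le d$ and $s=\pm1$. If $m\ge0$ and $2^{m\pm1}$ are nodes of $\varphi_j$, the *brick* of index $m$ on this wall is
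$$\{x:\ 2^{m-1}\le sx_j\le2^{m+1},\ G(x)=\varphi_j(|x_j|)\}.$$
It is a region of linearity of $G$, with gradient a positive multiple of $se_j$ that increases strictly with $m$.

The *cells* of $B_N$ are the box $B_0$, given index zero, and the bricks of index $m\le N$ intersected with $B_N$. They tile $B_N$. The corners of $\{G\le y\}$ move linearly as $y$ runs from $2^{qk}$ to $2^{q(k+1)}$, so each cell $\Gamma$ is the convex hull of $Z\cap\Gamma$. Up to scaling, there are finitely many pairs $(\Gamma,Z\cap\Gamma)$. Writing $m(\Gamma)$ for the index, put
$$e_\Gamma(h)=\min_{\ell\text{ affine}}\max_{Z\cap\Gamma}|h-\ell|,\qquad J_N(h)=\sum_\Gamma2^{-\gamma m(\Gamma)}e_\Gamma(h).$$

*Step 2: local rigidity.* Let $W_k$ be the set of corners of $B_k,\dots,B_{k+3}$. Suppose that $h$ agrees on $W_k\cap\Gamma$ with an affine function $h_\Gamma$, for each brick $\Gamma$ of index $k,\dots,k+3$. We claim that $h$ agrees on $W_k$ with a member of $U$. The argument is the triangle argument for indecomposability of polytopes; see Shephard (1963).

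Let $G_\Gamma$ be the affine piece of $G$ on $\Gamma$. If $W_k\cap\Gamma\cap\Gamma'$ spans a hyperplane, then
$$h_\Gamma-h_{\Gamma'}=t_{\Gamma\Gamma'}(G_\Gamma-G_{\Gamma'})$$
for some scalar $t_{\Gamma\Gamma'}$. Fix walls $(1,s)$ and $(j,s')$ with $j\ge2$. Their bricks $\Gamma_k,\dots,\Gamma_{k+3}$ alternate between the two walls.

- The bricks $\Gamma_m$ and $\Gamma_{m+1}$ share those corners of $B_m$ and $B_{m+1}$ that have the two prescribed signs.
- The bricks $\Gamma_m$ and $\Gamma_{m+2}$ share the corners of a facet of $B_{m+1}$.

In both cases the shared points span a hyperplane. The gradients of $G$ on three consecutive bricks are not collinear, so summing the displayed relation around such a triple forces its three scalars to agree. The two triples overlap in a pair, so all five scalars agree.

One of these scalars involves only the wall $(1,s)$, and another only $(j,s')$. Varying the walls shows that there is a single common value $t$. Hence $h_\Gamma-tG_\Gamma$ does not depend on $\Gamma$, which proves the claim.

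*Step 3: a Hardy inequality.* We show that for $N\ge3$ and every function $h$ on $Z_N$,
$$\min_{u\in U}\sum_{z\in Z_N}|z|^{-\gamma}|h(z)-u(z)|\le CJ_N(h).\tag{8}$$
For $0\le k\le N-3$, let $d_k$ be the sum of $e_\Gamma(h)$ over the cells of index $k,\dots,k+3$. By Step 2, finite dimensionality and scaling, there is $u_k=t_kG+\ell_k\in U$ with $|h-u_k|\le Cd_k$ on $W_k$.

A member of $U$ is determined by its values at the corners of two different boxes. Comparing $u_k$ with $u_{k+1}$ on $W_k\cap W_{k+1}$ and scaling gives
$$|t_{k+1}-t_k|\le C2^{-qk}(d_k+d_{k+1}),\qquad |\ell_{k+1}(x)-\ell_k(x)|\le C(1+2^{-k}|x|)(d_k+d_{k+1}).$$
Take $u=t_{N-3}G+\ell_0$. Telescoping, we have on $W_k$
$$|h-u|\le C\sum_{i\le k}2^{k-i}d_i+C\sum_{i\ge k}2^{q(k-i)}d_i.$$
Multiply by $2^{-\gamma k}$ and sum over $k$. Since $1<\gamma<q$, the result is at most $C\sum_i2^{-\gamma i}d_i\le CJ_N(h)$. This proves (8).

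*Step 4: the distribution.* For $\theta=(a,\ell)$ write $g_\theta=aG+\ell$ and $f_\theta=g_\theta^{-r}$. Choose $\theta_0=(a_0,0)$ with $\int f_{\theta_0}=1$. Fix a small closed ball $\Theta$ about $\theta_0$ on which $a>0$ and $g_\theta\asymp G$.

For $x$ interior to a cell $\Gamma$, let $(\lambda^\Gamma_z(x))_{z\in Z\cap\Gamma}$ be the probability vector of maximal entropy with mean $x$. Its entries are positive and invariant under scaling. Define
$$S_N\theta=\sum_\Gamma\sum_{z\in Z\cap\Gamma}\Big(\int_\Gamma\lambda_z^\Gamma f_\theta\,dx\Big)\delta_z.$$
This measure integrates each member of $U$ as $f_\theta1_{B_N}dx$ does. For $z\in Z_N$ and $\theta\in\Theta$,
$$S_N\theta\{z\}\asymp|z|^{-\gamma},\qquad |S_N\theta\{z\}-S_N\theta_0\{z\}|\le C|\theta-\theta_0|\,|z|^{-\gamma}.\tag{9}$$
Moreover, for convex $h$ on $B_N$,
$$\int h\,d(S_N\theta)-\int_{B_N}hf_\theta\,dx\ge cJ_N(h).\tag{10}$$

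To prove (10), consider any function $h$ on $Z\cap\Gamma$, with lower convex envelope $\check h$ on $\Gamma$. The difference $\sum_z\lambda_z^\Gamma h(z)-\check h$ is nonnegative. If it vanishes at an interior point, then comparison with a supporting plane of $\check h$ there shows that $h$ is affine on $Z\cap\Gamma$. Its integral over $\Gamma$ is continuous and positively homogeneous in $h$, and is unchanged by adding an affine function. By compactness and scaling, this integral is at least $c\operatorname{vol}(\Gamma)e_\Gamma(h)$. A convex $h$ satisfies $h\le\check h$ on $\Gamma$, and $\operatorname{vol}(\Gamma)\min_\Gamma f_\theta\ge c2^{-\gamma m(\Gamma)}$. Summing over the cells gives (10).

Let $Q=S_\infty\theta_0$, defined in the same way from $B_0$ and all the untruncated bricks. It is a probability measure on $Z$ with $Q\{z\}\asymp|z|^{-\gamma}$, so it has a $p$-th moment by (7). It agrees with $S_N\theta_0$ on $Z_{N-2}$.

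*Step 5: exact solutions.* Put $E_N=\int_{B_N}G^{1-r}dx\asymp2^{(q-\gamma)N}$. We claim that for a small fixed $\eta>0$ and all large $N$ the following holds. If $Q'$ is a probability measure on $Z_N$ with
$$|Q'\{z\}-S_N\theta_0\{z\}|\le\eta|z|^{-\gamma}\qquad(z\in Z_N),\tag{11}$$
then the solution of $(P)$ for $Q'$ is $g_\theta$ on $B_N$, for some $\theta=(a,\ell)\in\Theta$ with
$$a^{-r}=E_N^{-1}\int G\,dQ'+o(1)\tag{12}$$
uniformly as $N\to\infty$.

Consider the maps
$$\Psi_N(\theta)=\Big(\int_{B_N}f_\theta,\ \int_{B_N}xf_\theta,\ E_N^{-1}\int_{B_N}Gf_\theta\Big).$$
They converge in $C^1(\Theta)$ to $\Psi(\theta)=(\int f_\theta,\int xf_\theta,a^{-r})$. For the first $d+1$ coordinates this follows from $\gamma>1$. The last coordinate averages $(a+\ell/G)^{-r}$ against $E_N^{-1}G^{1-r}1_{B_N}dx$. These probability measures escape to infinity, where $(1+|x|)/G\to0$.

The derivative of $\Psi$ at $\theta_0$ is block triangular. Its diagonal blocks are $-r\int(1,x)(1,x)^\top g_{\theta_0}^{-r-1}dx$ and $-ra_0^{-r-1}$, and both are invertible. By (7) and (11), the vector $\int(1,x,G/E_N)\,dQ'$ is within $C\eta$ of $\Psi_N(\theta_0)$. The inverse function theorem, uniform in large $N$ by the $C^1$ convergence, shows that this vector equals $\Psi_N(\theta)$ for some $\theta$ with $|\theta-\theta_0|\le C\eta$. This gives (12).

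The signed measure $\nu=Q'-S_N\theta$ annihilates $U$, and $|\nu\{z\}|\le C\eta|z|^{-\gamma}$ by (9) and (11). For small $\eta$, (8) and (10) give, for every convex $h$,
$$\int h\,dQ'-\int_{B_N}hf_\theta\,dx\ge(c-C\eta)J_N(h)\ge0.$$
The left side is zero for $h=g_\theta$. Also $Q'$ charges every point of $Z_N$, so its convex hull is $B_N$. Since $\psi(h)\ge\psi(g_\theta)-f_\theta(h-g_\theta)$, the function $g_\theta$ solves $(P)$.

*Step 6: sampling.* Let $z_N$ be a corner of $B_N$, and define the positive measures
$$\mu^\pm=S_N\theta_0\pm\tfrac12\eta|z_N|^{-\gamma}\delta_{z_N}.$$
For $n=\lceil A2^{\gamma N}\rceil$, let $\mathcal E_N^\pm$ be the event that the empirical measure $Q_n$ is carried by $Z_N$ and satisfies
$$|Q_n\{z\}-\mu^\pm\{z\}|\le\epsilon|z|^{-\gamma}\qquad(z\in Z_N).$$
We have $E_N^{-1}\int G\,d(S_N\theta_0)=a_0^{-r}$ and $|z_N|^{-\gamma}G(z_N)\asymp E_N$. Fix $\epsilon$ to be a sufficiently small multiple of $\eta$. By Step 5, for large $N$, on $\mathcal E_N^\pm$,
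$$\hat g_n=g_\theta\text{ on }B_N,\qquad\theta\in\Theta,\qquad\pm(a^{-r}-a_0^{-r})\ge c\eta.\tag{13}$$

For a large fixed $A$, both events have probability bounded away from zero. To see this, note that the expected count at each of the $2^{d+1}$ points of $Z_N\setminus Z_{N-2}$ is of order $A$, as is the expected total count outside $Z_{N-2}$. Require exactly $\lfloor n\mu^\pm\{z\}\rfloor$ observations at each of these points, and none outside $Z_N$. These counts are $O(A)$, so the multinomial probability of this requirement is bounded below in $N$. For large $A$, the rounding errors are within the tolerance.

Conditionally on this requirement, for $z\in Z_{N-2}$ the variable $Q_n\{z\}$ has mean $Q\{z\}(1+O(A/n))$ and variance at most $2Q\{z\}/n$. By Chebyshev's inequality, for large $N$ the probability that any remaining tolerance is violated is at most
$$\sum_{z\in Z_{N-2}}\frac{C|z|^\gamma}{\epsilon^2n}\le\frac C{\epsilon^2A}\le\frac12,$$
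provided $A$ is large enough.

The map $\theta\mapsto f_\theta$ is continuous and injective from $\Theta$ into $L_1(B_2)$. By (13), along a subsequence $\hat f_n$ falls in each of two disjoint compact subsets of $L_1(B_2)$ with probability bounded away from zero. The same holds for $\hat g_n$ in $C(B_2)$. This rules out a nonrandom limit in probability. The estimators are symmetric in the observations, so by the Hewitt–Savage law any limit in probability would be nonrandom. □
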